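# Detecting Replicating Signals after Hidden Selection: One Extra Study Makes the Multiplicity Linear in the Bits Exchanged

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal seen in several studies is convincing only if we can account for how it was chosen. We consider partial conjunction (PC) testing when the number of features screened is unknown, possibly infinite, and the reported list results from an arbitrary conversation among the studies. We assume that the studies are independent and that the null p-values within each study have a dependence index at most $\kappa$, where $\kappa=1$ under independence.

Suppose that, on average, the conversation has at most $b$ bits and the list has at most $K$ features. We prove that any monotone, valid PC p-value for replication in $r+1$ studies certifies replication in $r$ studies, in finite samples, after a correction for
$$e^{\gamma_E}(K+\kappa b\log 2)\approx 1.78K+1.23\,\kappa b$$
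tests, where $\gamma_E$ is Euler's constant. Without the extra study, the standard PC p-values need a correction that is exponential in $b$. For $\kappa=1$ we determine the best coefficient of $b$ for every number of studies, and the coefficient above is the best that holds for all of them. The resulting procedures control FWER and FDR. In a sparse normal model, a one-round conversation attains the signal strength threshold of the best completely monotone procedure that sees all the data.

## 1. Introduction

Independent replication is the usual answer to the suspicion that a finding was selected from many. Yet replicated findings are selected too. One group circulates its leading genes, a second looks them up and proposes others, and after several rounds a short list is published with p-values from every group. The data sets are independent, but the list depends on all of them. The reader seldom knows the rule that produced it, or how many features were examined.

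The partial conjunction test [3] gives replication a precise meaning: rejecting its null asserts that a feature is non-null in at least $r$ of $n$ studies. With $M$ features, the direct approach corrects the PC p-values for $M$ tests. Wang, Gui, Su, Sabatti and Owen [22] showed that this can be far more than is needed. Their AdaFilter procedure replaces $M$ by the number of features that look significant in $r-1$ studies.

The number $M$ does not occur in the definition of AdaFilter. Its multiplicity counts features that the studies would have to bring to each other's attention. This suggests that the true multiplicity of a replicability analysis is the amount that the studies tell each other. AdaFilter concerns one prescribed exchange, and it needs the complete filter count. Cross-screening [5, 25] allows each study to choose its own candidates, but forbids feedback. For unrestricted feedback and unknown $M$, the guarantees that we know come from adaptive data analysis [11, 19], and they charge exponentially many tests for $b$ bits.

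In this paper we prove that the charge is linear in $b$, provided that the test has one study to spare. The result assumes independent studies and bounded dependence among the null p-values of each study. It holds for every selection rule, any number of rounds, and every monotone PC test. It leads to Bonferroni and Benjamini–Hochberg (BH) type procedures, which we call BitCount.

We also find the exact rate at which bits buy false findings. Take two studies with infinitely many independent uniform p-values. As $\gamma\to0$, finding a feature whose two p-values are both at most $\gamma$ requires about $2.03/\gamma$ bits on average, and that many suffice. Finding a feature whose meta-analysis p-value is at most $\gamma$ takes only about $\log_2(1/\gamma)$ bits. At $\gamma=5\times10^{-8}$, these leading terms are forty million bits and twenty-four bits.

The intuition is that a message can depend on the data of only one study. A short message can point to an extremely small p-value in that study, but the same feature is still fresh in the others. We show that no amount of back-and-forth escapes this. The probability that a feature is reported, given its p-values, is bounded by a sum of terms that each involve at most one study. A PC test with a spare study is insensitive to any one study, so it withstands each term.

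Section 2 sets up the problem and Section 3 defines the procedures. Section 4 states their properties and discusses related work. Section 5 concludes. All proofs are in the supplement.

## 2. Partial conjunctions after selection

### 2.1. Problem setup

There are $n\ge2$ studies and a finite or countable set of features. Study $i$ holds data $D_i$, which include any private randomization. From them it can compute a p-value $P_{ij}$ for each feature $j$. The base p-values are valid: $\mathbb P(P_{ij}\le\gamma)\le\gamma$ when the base null $H_{0ij}$ is true. Write $P_{\cdot j}=(P_{1j},\dots,P_{nj})$, with ordered entries $P_{(1)j}\le\dots\le P_{(n)j}$. Logarithms are natural unless a base is shown.

The PC null $H_{0j}^{r/n}$ says that feature $j$ is non-null in at most $r-1$ studies. Let $\mathcal H_0^{r/n}$ be the set of features for which it holds. Throughout,
$$1\le r\le n-1,\qquad \nu=n-r+1\ge2 .$$
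The case $r=1$ is the global null of meta-analysis.

**Definition 2.1 (Conversation).** A conversation is a rooted binary tree. Each internal node names a study and a measurable function of that study's data, whose value, 0 or 1, determines the next node. Each leaf carries a finite list of features. The tree and its labels may depend on a shared random variable $W$ that is independent of the data. A leaf $T$ is reached almost surely. Its depth $|T|$ is the number of bits exchanged, and its list $L$ is the reported list.

Shared prior knowledge is free in this definition. Everything data-dependent that passes between the studies, or to whoever draws up the list, must be counted. This includes the names of features and any information carried by timing.

Once $L$ is fixed, the studies disclose $P_{\cdot j}$ for $j\in L$, at no charge. The analyst sees these columns and knows numbers $K$ and $b$ with
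$$\mathbb E|L|\le K,\qquad \mathbb E|T|\le b. \tag{1}$$
The analyst need not know the tree, the messages or the number of features. If $R$ features are rejected and $V$ of them belong to $\mathcal H_0^{r/n}$, then $\mathrm{FWER}=\mathbb P(V\ge1)$, $\mathrm{PFER}=\mathbb EV$ and $\mathrm{FDR}=\mathbb E\{V/(R\vee1)\}$.

**Definition 2.2 (Tests with a spare study).** A *spare e-value* is a measurable function $f:[0,1]^n\to[0,\infty]$, non-increasing in each coordinate, such that $\mathbb Ef(P_1,\dots,P_n)\le1$ whenever the $P_i$ are independent and at least $n-r$ of them are valid null p-values. A *spare p-value* is a non-decreasing function $S$ such that $1_{S\le\gamma}/\gamma$ is a spare e-value for every $\gamma\in(0,1]$.

Spare p-values are just the monotone valid p-values for $H_0^{(r+1)/n}$. Examples are the Bonferroni, Simes and Fisher combinations of the $n-r$ largest base p-values [3], and the statistic $P_{(n)}^{\,n-r}$. We write $S_j=S(P_{\cdot j})$.

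### 2.2. The counting corrections

If the number $M$ of features is known, correcting for $M$ tests covers every conversation. If it is unknown, one can count the possible outcomes instead. A conversation that never exceeds $b$ bits and $K$ reported features can report at most $K2^b$ different features for each value of $W$. So a correction for $K2^b$ tests is valid. This is the description length argument [11].

For ordinary PC p-values the exponential growth is real, because a null study can use $b$ bits to name the smallest of $2^b$ p-values. The correction is then useless for conversations longer than a few words.

## 3. The idea of BitCount

We first give an informal argument for $n=2$ and $r=1$, with $S_j=\max(P_{1j},P_{2j})$ and independent uniform p-values.

An observer of the conversation tracks the conditional probabilities of the events $P_{1j}\le\gamma$ and $P_{2j}\le\gamma$. Both start at $\gamma$. The events remain conditionally independent, and only one probability moves at a time. Call a feature *raised* when one of its probabilities first reaches $2\gamma$.

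A reported feature that was never raised has $S_j\le\gamma$ with probability at most $4\gamma^2$. Raising features costs a constant amount of information for each truly small p-value among those raised. When one study raises a feature, the other study's p-value is small with probability at most $2\gamma$. Each bit therefore buys a bounded number of chances, each of which succeeds with probability of order $\gamma$.

### 3.1. Definition of BitCount procedures

Let $\beta(u)=u/(1-e^{-u})$, with $\beta(0)=1$. For integers $d\ge2$ define
$$c_d=\exp\int_0^\infty\Big\{\frac1{\beta(u)+1/(d-1)}-\frac1{1+u}\Big\}\,du. \tag{2}$$
Numerically, $c_2\approx0.711$ and $c_3\approx1.03$. The integral increases with $d$ to Dirichlet's integral $\int_0^\infty\{(1+u)^{-1}-e^{-u}\}\,du/u=\gamma_E$. Hence $c_d$ increases to $c_\infty=e^{\gamma_E}\approx1.781$. With $\kappa$ the dependence index of Assumption 2 below, put
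$$m=c_\infty(K+\kappa b\log2). \tag{3}$$

**Definition 3.1 (BitCount Bonferroni).** For a level $\alpha\in(0,1)$, reject $H_{0j}^{r/n}$ if $j\in L$ and $S_j\le\alpha/m$.

**Definition 3.2 (BitCount BH).** Suppose that $K$ is an integer and $|L|\le K$ always, and let $C(K)=\sum_{k=1}^K1/k$. Order the reported spare p-values as $S_{(1)}\le S_{(2)}\le\cdots$. Reject the $R$ smallest, where $R$ is the largest $k$ with $S_{(k)}\le\alpha k/\{mC(K)\}$, or zero if there is none.

**Definition 3.3 (BitCount e-BH).** Order the reported spare e-values as $e_{(1)}\ge e_{(2)}\ge\cdots$. Reject the $R$ largest, where $R$ is the largest $k$ with $e_{(k)}\ge m/(\alpha k)$, or zero if there is none.

The last two are the procedures of [4] and [23] with the number of hypotheses replaced by $m$. As an example, take $K=20$, $b=10^4$, $\kappa=1$ and $\alpha=0.05$. Then $m\approx12{,}400$ and the Bonferroni threshold is about $4\times10^{-6}$. The counting correction of Section 2.2 gives a threshold below $10^{-3000}$.

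### 3.2. A heuristic comparison with AdaFilter

With two null studies and $M$ features, about $2\gamma M$ features pass the filter of AdaFilter at threshold $\gamma$. These are the features that the studies would name if each announced its significant results. So, up to the length of a name, AdaFilter charges that conversation for its length. BitCount charges every conversation in this way.

The two methods make different trades. AdaFilter needs no spare study, but a feature withheld from its filter count lowers its correction. BitCount allows features to be withheld for any reason, including a failure to replicate, and pays one study for this.

## 4. Theoretical properties of BitCount

All results use the following assumption.

**Assumption 1 (Independent studies).** $D_1,\dots,D_n$ are independent.

The main tool is a pointwise bound on the probability of selection. It needs no condition on dependence within a study.

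**Lemma 4.1 (Additive selection).** *Under Assumption 1, consider a conversation with a finite tree and no shared randomness, and an event $E$ determined by $T$. Let $Z$ be a set of studies, and let $X_i$ be a real function of $D_i$ for each $i\in Z$. Put*
$$\pi(x)=\mathbb P(E\mid X_i=x_i,\ i\in Z),\qquad \Delta_i(x_i)=\mathrm{KL}\big(\mathcal L(T\mid X_i=x_i)\,\|\,\mathcal L(T)\big).$$
*For almost every $x$ and every integer $d\ge\max(|Z|,2)$,*
$$\pi(x)\le c_d\Big\{\sum_{i\in Z}\Delta_i(x_i)+\frac d{d-1}\,\pi(x)^{1/d}\,\mathbb P(E)^{1-1/d}\Big\}. \tag{4}$$
*In particular,*
$$\pi(x)\le c_\infty\Big\{\mathbb P(E)+\sum_{i\in Z}\Delta_i(x_i)\Big\}. \tag{5}$$

### 4.1. Finite sample error control

To sum this bound over features, we must limit the number of null p-values that one bit can describe.

**Assumption 2 (Dependence index).** There is a known $\kappa\ge1$ such that, for each study $i$, each finite set $J$ of features that are null in that study, and all measurable $g_j\ge0$,
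$$\mathbb E\prod_{j\in J}g_j(P_{ij})\le\prod_{j\in J}\big\{\mathbb E\,g_j(P_{ij})^\kappa\big\}^{1/\kappa}.$$

The assumption holds in the following cases.

- The null p-values of a study are independent, and $\kappa=1$.
- They can be split into $\kappa$ classes, each consisting of independent p-values. This follows from Hölder's inequality. It covers independent blocks of size at most $\kappa$ and $(\kappa-1)$-dependent sequences.
- Each is a function of its own coordinate of a Gaussian family whose finite correlation matrices have eigenvalues at most $\kappa$. This is the Gaussian Hölder inequality of [9, Theorem 1].

The non-null p-values may depend in any way on the rest of their study.

**Theorem 4.2.** *Under Assumptions 1 and 2, for every conversation satisfying (1) and any prespecified spare e-values $f_j$,*
$$\mathcal E:=\mathbb E\sum_{j\in L\cap\mathcal H_0^{r/n}}f_j(P_{\cdot j})\le m. \tag{6}$$
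*Moreover,*
$$\mathcal E\le c_\nu\big\{\kappa b\log2+2m^{1/\nu}K^{1-1/\nu}\big\}. \tag{7}$$

Thus the expected number of reported true PC nulls with $S_j\le\gamma$ is at most $m\gamma$, as it would be for $m$ tests chosen in advance. The value of $m$ depends on neither the number of features nor the number of studies. When $K/b\to0$, the bound (7) improves $m$ to $(c_\nu+o(1))\kappa b\log2$.

**Corollary 4.3.** *Under Assumptions 1 and 2 and (1), BitCount Bonferroni controls PFER and FWER at level $\alpha$ for the hypotheses $H_{0j}^{r/n}$. BitCount e-BH controls FDR at level $\alpha$, and so does BitCount BH when $|L|\le K$ always.*

### 4.2. The exact cost of a false replication

Consider the following *reference configuration*. There are infinitely many features. The first $r-1$ studies are non-null for every feature, with p-values equal to zero. The other $\nu$ studies are null, with independent uniform p-values. Every $H_{0j}^{r/n}$ is then true, and $\kappa=1$.

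**Theorem 4.4.** *In the reference configuration, take $S_j=P_{(n)j}^{\,n-r}$. Let $b^*(\gamma)$ be the infimum of $\mathbb E|T|$ over conversations that almost surely report exactly one feature, and that feature has $S_j\le\gamma$. For fixed $n$ and $r$,*
$$\lim_{\gamma\to0}\gamma\,b^*(\gamma)=\frac1{c_\nu\log2}.$$

For $\nu=2$ the limit is about $2.03$. The theorem shows that, for $\kappa=1$, the coefficient $c_\nu$ in (7) cannot be lowered. Since $c_\nu\uparrow c_\infty$, the coefficient of $b$ in (3) cannot be lowered uniformly in $n$.

This remains true if only FWER control is wanted. Suppose that a Bonferroni rule uses the multiplicity $cb\log2+O(K)$ with $c<c_\nu$. Run a nearly optimal conversation with probability $\alpha'$, where $\alpha<\alpha'<\min(1,\alpha c_\nu/c)$, and stay silent otherwise. For small $\gamma$ the threshold of the rule exceeds $\gamma$, so its FWER is $\alpha'$.

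### 4.3. The spare study and the dependence index are needed

**Proposition 4.5.**

*(a) In the reference configuration, let $S$ be any non-decreasing measurable function, and let $U_1,\dots,U_{n-r}$ be independent uniforms. For each integer $b\ge0$, some conversation of $b$ bits reports a single feature $J$ such that, for all $\gamma$,*
$$\mathbb P\{S(P_{\cdot J})\le\gamma\}\ge(1-e^{-1})\,\mathbb P\{S(0,\dots,0,2^{-b},U_1,\dots,U_{n-r})\le\gamma\}.$$

*(b) Let $\nu=2$ and let $\kappa\ge2$ be an integer. There are p-values satisfying Assumptions 1 and 2, with every $H_{0j}^{r/n}$ true, and a conversation of $2\lceil\log_2\kappa\rceil$ bits whose single reported feature has $P_{(n)j}\le1/\kappa$ with probability at least $(1-e^{-1})^2$.*

Part (a) is a near converse to Theorem 4.2. A monotone test whose multiplicity is linear in $b$ must remain valid, up to a factor of order $\log(e/x)$, when an $r$th p-value is fixed at $x$. In this sense, robustness to hidden selection forces a partial conjunction test, even when $r=1$.

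For the usual Bonferroni, Simes and Fisher p-values for $H_0^{r/n}$, part (a) shows that $(1+o(1))\log_2(1/\gamma)$ bits give a value of at most $\gamma$ with probability at least $1-e^{-1}$.

Part (b) shows that the factor $\kappa$ cannot be reduced by more than a factor of order $\log\kappa$. With unrestricted dependence within studies, the multiplicity can again be exponential in $b$.

### 4.4. Power and complete monotonicity

Giving up a study might seem costly. In the standard sparse model, the smaller multiplicity repays it at first order.

Let each of $M$ features independently be a signal with probability $M^{-\zeta}$, where $0<\zeta<1$. Given the signals, all z-values are independent normals with unit variance. Their mean is $\sqrt{2\rho\log M}$ in all $n$ studies for a signal, and zero otherwise. The p-values are one-sided. Power is the expected number of rejected signals divided by $M^{1-\zeta}$.

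Following [22], a procedure is *completely monotone* if lowering base p-values never removes a rejection.

**Theorem 4.6.** *In this model, fix $n,r,\zeta,\rho,\alpha$ and let $M\to\infty$.*

*(a) Let study 1 name the features with its $K=\lceil M^{1-\zeta/\nu}\rceil$ smallest p-values, using $K\lceil\log_2M\rceil$ bits. If $\rho>\zeta/\nu$, then BitCount BH with Fisher spare p-values has power tending to 1.*

*(b) Let $\rho<\zeta/\nu$. Consider completely monotone procedures that see the whole p-value matrix and control FDR at level $\alpha$ for the $H_{0j}^{r/n}$ under all independent valid p-values. Their power has upper limit at most $\alpha$. For $r=1$ this holds without monotonicity.*

For $r\ge2$, part (b) does not apply to AdaFilter, which is not completely monotone. It shows that the lack of monotonicity noted in [22] is necessary for passing the threshold $\zeta/\nu$.

### 4.5. Extensions and discussion of related literature

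#### 4.5.1. Comparison with other strategies

AdaFilter and its refinements [22, 20], and the ParFilter [21], prescribe how candidates are filtered. The methods of [5, 25] allow a study to select freely from its own data. They need no spare study, and their FWER guarantees need no dependence index, so they are preferable when there is no feedback. Corrections for publication bias such as [15] assume a form for the selection. To our knowledge, Theorem 4.2 is the first guarantee for PC testing with unknown $M$ and unrestricted feedback whose multiplicity is less than exponential in $b$.

Several ideas come from communication complexity. For indicators of small p-values, the linear order of growth is closely related to the lower bounds for set disjointness under product distributions [1, 6, 10]. The factorization of transcript probabilities is standard [2]. Jayram [16] and Braverman et al. [7] proved a subadditivity inequality for Hellinger distances between transcripts. It would yield (5) with a larger constant.

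We bound information by a separately concave function, a method due to Ma and Ishwar [18] and Braverman et al. [8]; see also [12]. The conversation in Theorem 4.4 thins the candidates in alternation, as in [13] and [8], but it also discards some features that would have succeeded. The new elements are the explicit extremal function, the constants $c_d$ and $e^{\gamma_E}$, and the observation that PC validity is the property that turns such a bound into error control. Inequality (6) makes the reported e-values, after rescaling, compound e-values in the sense of [14].

#### 4.5.2. Budgets not fixed in advance

The studies may keep talking until they are satisfied. Let $k\ge1$ be the least integer with $|L|+\kappa|T|\log2\le2^k$. Under Assumptions 1 and 2, the Bonferroni rule with the observed multiplicity $c_\infty k(k+1)2^k$ controls PFER at level $\alpha$.

To see this, fix $k$ and modify the conversation so that it stops with an empty list whenever its cost would exceed $2^k$. By (6), the expected number of false rejections made with this value of $k$ is at most $\alpha/\{k(k+1)\}$. These bounds sum to $\alpha$.

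#### 4.5.3. Confidence bounds

Suppose that study $i$ observes $Y_{ij}\sim N(\theta_j,1)$, and that the pivots $\bar\Phi(Y_{ij}-\theta_j)$ satisfy Assumption 2. Apply Theorem 4.2 to these pivots with $r=1$. With probability at least $1-\alpha$, simultaneously for all $j\in L$,
$$\theta_j\ge\sup\big\{\theta:S\big(\bar\Phi(Y_{1j}-\theta),\dots,\bar\Phi(Y_{nj}-\theta)\big)\le\alpha/m\big\}.$$
Unlike the correction for the winner's curse in [24], this uses no data on the unreported features.

## 5. Conclusion

For independent studies with dependence index $\kappa$, hidden selection costs one study and a multiplicity of about $1.78K+1.23\,\kappa b$. This gives a quantitative reason to trust replication more than pooled significance. Under these assumptions, a spurious replication takes exponentially more coordination to produce.

The guarantee has limits. It needs a bound on all data-dependent communication and honest p-values for the reported features. It does not cover overlapping samples, and a strong common factor within a study makes $\kappa$ large. When $M$ is known and smaller than $m$, the direct approach is better. We have not determined the best constant for $\kappa>1$, or whether the factor $C(K)$ in BitCount BH can be reduced.

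## References

1. Babai, L., Frankl, P. and Simon, J. (1986). Complexity classes in communication complexity theory. *FOCS*.
2. Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.
3. Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* 64.
4. Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29.
5. Bogomolov, M. and Heller, R. (2018). Assessing replicability of findings across two studies of multiple features. *Biometrika* 105.
6. Bottesch, R., Gavinsky, D. and Klauck, H. (2015). Correlation in hard distributions in communication complexity. arXiv:1508.05189.
7. Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
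8. Braverman, M., Garg, A., Pankratov, D. and Weinstein, O. (2013). From information to exact communication. *STOC*.
9. Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
10. Dershowitz, N., Oshman, R. and Roth, T. (2021). The communication complexity of multiparty set disjointness under product distributions. *STOC*.
11. Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
12. Filmus, Y., Hatami, H., Li, Y. and You, S. (2017). Information complexity of the AND function in the two-party, and multiparty settings. arXiv:1703.07833.
13. Håstad, J. and Wigderson, A. (2007). The randomized communication complexity of set disjointness. *Theory Comput.* 3.
14. Ignatiadis, N., Wang, R. and Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.
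15. Hung, K. and Fithian, W. (2020). Statistical methods for replicability assessment. *Ann. Appl. Stat.* 14.
16. Jayram, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*.
17. Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64.
18. Ma, N. and Ishwar, P. (2013). The infinite-message limit of two-terminal interactive source coding. *IEEE Trans. Inform. Theory* 59.
19. Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Trans. Inform. Theory* 66.
20. Tran, N. (2026). Uniformly improved adaptive filtering procedures for replicability testing with FWER control. arXiv:2610.29266.
21. Tran, N. and Leung, D. (2025). A covariate-adaptive test for replicability across multiple studies with false discovery rate control. arXiv:2505.15328.
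22. Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. *Ann. Statist.* 50. arXiv:1610.03330.
23. Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84.
24. Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. *Ann. Statist.* 52.
25. Zhao, Q., Small, D. S. and Rosenbaum, P. R. (2018). Cross-screening in observational studies that test many hypotheses. *J. Amer. Statist. Assoc.* 113.

# Supplementary Information

## S1. Proofs

Put
$$\varphi(z)=z\log z-z+1,\qquad h(u)=u-1+e^{-u},\qquad u_+=\max(u,0).$$
Then $h(u)+h'(u)=u$ and $\beta(u)h'(u)=u$. The function $\beta$ is smooth and positive on $\mathbb R$, with bounded derivative.

### S1.1. Proof of Lemma 4.1

We first construct the extremal function.

**Lemma S1.** *For each $d\ge2$ there is a function $\Psi:(0,\infty)^d\to[0,\infty)$ such that*

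1. *$\Psi(1,\dots,1)=0$;*
2. *$\Psi(\lambda)\ge\Lambda/c_d-\frac d{d-1}\Lambda^{1/d}$, where $\Lambda=\prod_i\lambda_i$;*
3. *$\Psi(\lambda)-\sum_i\varphi(\lambda_i)$ is concave in each coordinate separately.*

*Proof.* **Part I: Construction.** Consider the differential equation
$$w\,u'(w)=1+\{k(w)-1\}\,\beta(u(w)), \tag{S1}$$
where $k\ge1$ is a step function. Solutions exist globally, are unique given one value, and are strictly increasing.

Let $u_*$ be the solution on $(0,\infty)$ with $k\equiv d$ and $u_*(1)=0$. Separating variables and using (2), as $w\to\infty$,
$$(d-1)\log w=\int_0^{u_*(w)}\frac{du}{\beta(u)+1/(d-1)}=\log c_d+\log\{1+u_*(w)\}+o(1).$$
Therefore
$$h(u_*(w))/w^{d-1}\to1/c_d. \tag{S2}$$

Given $\lambda$, take $k(w)=\#\{i:\lambda_i\le w\}$ for $w\ge\lambda_{\min}$. Let $u$ be the solution of (S1) that equals $u_*$ for $w\ge\lambda_{\max}$. Define
$$v(w)=w\,h(u(w)_+),\qquad\Psi(\lambda)=v(\lambda_{\min}).$$
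Property 1 is immediate. The identities for $h$ and $\beta$ give, away from the jumps of $k$,
$$v'(w)=k(w)\,u(w)_+. \tag{S3}$$

**Part II: The lower bound.** Let $\Pi(w)=\prod_i\max(\lambda_i,w)$. Then $\Pi'/\Pi=k/w$ and $w\le\Pi^{1/d}$. By (S3),
$$\Big(\frac v\Pi\Big)'=\frac{k\{u_+-h(u_+)\}}{\Pi}\le\frac k\Pi=\frac{w\Pi'}{\Pi^2}\le\Pi^{1/d-2}\,\Pi'.$$
Integrate from $\lambda_{\min}$ to $\infty$ and use (S2). This gives
$$\frac1{c_d}-\frac{\Psi(\lambda)}\Lambda\le\frac d{d-1}\Lambda^{1/d-1},$$
which is property 2.

**Part III: Concavity.** By symmetry it suffices to vary $z=\lambda_1$. We show that $\Psi$ is continuously differentiable in $z$, and that $\partial_z^2\Psi\le1/z=\varphi''(z)$ outside a finite set.

Let $a=\min_{i>1}\lambda_i$ and $k_0(w)=\#\{i>1:\lambda_i\le w\}$. Let $\bar u$ solve (S1) on $[a,\infty)$ with $k=k_0+1$ and agree with $u_*$ for large $w$. It does not depend on $z$.

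For $z\le a$ we have $k=1$ on $[z,a)$. Thus $\Psi=z\,h(y_+)$ with $y=\bar u(a)+\log(z/a)$. It follows that $\partial_z\Psi=y_+$, and that $\partial_z^2\Psi$ is $0$ or $1/z$ wherever $y\ne0$.

For $z\ge a$, let $u(w,z)$, $w\ge a$, solve (S1) with $k=k_0$ and $u(z,z)=\bar u(z)$. Then $\Psi=a\,h(u(a,z)_+)$. The function $u$ is smooth in $z$ between the points $\lambda_2,\dots,\lambda_d$. Its derivative $\partial_zu$ solves the linearization of (S1) in $w$, with
$$\partial_zu(w,z)\big|_{w=z}=\bar u'(z)-\partial_wu(w,z)\big|_{w=z}=\beta(\bar u(z))/z .$$
This value is positive, and it is continuous in $z$ even at the jumps of $k_0$. So $u(a,\cdot)$ is strictly increasing and continuously differentiable. Also
$$\partial_z\Psi(a+)=h'(\bar u(a)_+)\,\beta(\bar u(a))=\bar u(a)_+=\partial_z\Psi(a-).$$
Hence $\Psi$ is continuously differentiable for all $z>0$.

Where $u(a,z)<0$, $\Psi$ vanishes locally, and $u(a,z)=0$ for at most one $z$. It remains to treat $z>a$, different from $\lambda_2,\dots,\lambda_d$, with $u(a,z)>0$. Then $u>0$ for $w\in[a,z]$. Put
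$$v=w\,h(u),\qquad p=\partial_zv>0,\qquad q=\partial_z^2v,\qquad g=\frac{k_0}{w\,h'(u)}.$$
We have $p=wh'(u)\,\partial_zu$ and $q=wh''(u)(\partial_zu)^2+wh'(u)\,\partial_z^2u$. Also $h'^2/h''=4\sinh^2(u/2)$. Differentiating $\partial_wv=k_0u$ once and twice in $z$ therefore gives
$$\partial_wp=g\,p,\qquad\partial_wq=g\Big\{q-\frac{p^2}{4w\sinh^2(u/2)}\Big\}. \tag{S4}$$
At $w=z$ we have $p(z,z)=\bar u(z)$. Differentiating this identity along the diagonal gives
$$q(z,z)=\bar u'(z)-k_0(z)\,\beta(\bar u(z))/z=1/z .$$

By (S1) and (S4),
$$w\,\partial_w\log\frac{wu^2}{p^2}=1+\frac2u+\frac{2(k_0-1)}{h'(u)}-\frac{2k_0}{h'(u)}=\frac2u-\coth\frac u2\le0 .$$
So $wu^2/p^2$ is non-increasing in $w$. It equals $z$ at $w=z$. Hence on $[a,z]$,
$$\frac{p^2}{4w\sinh^2(u/2)}\le\frac{p^2}{wu^2}\le\frac1z .$$
Now (S4) gives $\partial_w(q-1/z)\ge g\,(q-1/z)$. Thus $(q-1/z)\exp(-\int_a^wg)$ is non-decreasing in $w$ and vanishes at $w=z$. We conclude that $\partial_z^2\Psi=q(a,z)\le1/z$. ∎

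We now prove Lemma 4.1. The event that a node $\tau$ is reached has the form $\bigcap_i\{D_i\in A_{i\tau}\}$, where $A_{i\tau}$ records the answers of study $i$ along the path. By Assumption 1, its probability is $Q(\tau)=\prod_i\mathbb P(D_i\in A_{i\tau})$. For nodes with $Q(\tau)>0$ and $i\in Z$, set
$$\lambda_i(\tau)=\frac{\mathbb P(D_i\in A_{i\tau}\mid X_i=x_i)}{\mathbb P(D_i\in A_{i\tau})}. \tag{S5}$$
Pad this vector with ones to length $d$, and let $\Lambda(\tau)$ be the product of its entries.

For almost every $x$, nodes with $Q(\tau)=0$ have conditional probability zero, and for the other leaves
$$\mathbb P(T=\tau\mid X=x)=Q(\tau)\Lambda(\tau),\qquad\mathbb P(T=\tau\mid X_i=x_i)=Q(\tau)\lambda_i(\tau).$$
So $\pi(x)=\mathbb E_Q\{\Lambda(T)1_E\}$ and $\Delta_i(x_i)=\mathbb E_Q\,\varphi(\lambda_i(T))$.

When study $i$ speaks at $\tau$, the set $A_{i\tau}$ is split between the two children and the other sets do not change. Hence, under $Q$, the vector $\lambda$ is a martingale along the path. It starts at $(1,\dots,1)$, and at most one coordinate moves at each step. The same is true of the positive vector $\lambda^\epsilon=(1-\epsilon)\lambda+\epsilon$, for $0<\epsilon<1$. Properties 1 and 3, with Jensen's inequality at each node, give
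$$\mathbb E_Q\Psi(\lambda^\epsilon(T))\le\sum_{i\in Z}\mathbb E_Q\,\varphi(\lambda_i^\epsilon(T)).$$
Use property 2 on $E$ and $\Psi\ge0$ off $E$, and let $\epsilon\to0$. We obtain
$$\frac{\pi(x)}{c_d}-\frac d{d-1}\,\mathbb E_Q\{\Lambda(T)^{1/d}1_E\}\le\sum_{i\in Z}\Delta_i(x_i).$$
By Hölder's inequality, the remaining expectation is at most $\pi(x)^{1/d}\mathbb P(E)^{1-1/d}$. This proves (4). Bounding $\pi(x)^{1/d}$ by 1 and letting $d\to\infty$ proves (5). ∎

### S1.2. Proof of Theorem 4.2

The right sides of (6) and (7) are concave and non-decreasing in $(K,b)$. By conditioning and Jensen's inequality, we may therefore assume that $W$ is constant. By monotone convergence, we may restrict the sum to a finite set of features. For the same reason we may stop the conversation at a fixed depth, with an empty list if it has not ended. So assume that the tree is finite.

For each true PC null $j$, choose a set $Z_j$ of $\nu$ studies in which it is null. Let $\bar f_j$ be $f_j$ with the other $r-1$ arguments set to zero, evaluated at $(P_{ij})_{i\in Z_j}$. Then $f_j(P_{\cdot j})\le\bar f_j$. Fixing one more argument leaves $n-r$ independent valid p-values. Definition 2.2 therefore gives
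$$\mathbb E(\bar f_j\mid P_{ij})\le1\quad\text{for every }i\in Z_j. \tag{S6}$$

Apply Lemma 4.1 with $Z=Z_j$, $X_i=P_{ij}$ and $E=\{j\in L\}$. Write $\Delta_{ij}$ for the resulting divergences, and put
$$\mathcal E_j=\mathbb E(\bar f_j1_{j\in L}),\qquad I_j=\sum_{i\in Z_j}\mathbb E\,\Delta_{ij}(P_{ij}).$$
Multiply (5), and (4) with $d=\nu$, by $\bar f_j$ and take expectations. By (S6) and Hölder's inequality,
$$\mathcal E_j\le c_\infty\{\mathbb P(j\in L)+I_j\},\qquad\mathcal E_j\le c_\nu\big\{I_j+2\,\mathcal E_j^{1/\nu}\,\mathbb P(j\in L)^{1-1/\nu}\big\}. \tag{S7}$$

Next we bound $\sum_jI_j$. Fix a leaf $\tau$ with $Q(\tau)>0$ and a study $i$. Let $A$ be the event $\{D_i\in A_{i\tau}\}$. For each $j$ with $i\in Z_j$, let $\lambda_{ij}=\mathbb P(A\mid P_{ij})/\mathbb P(A)$, as in (S5). It has mean 1. Assumption 2 and Jensen's inequality give
$$1\ge\mathbb E\prod_j\lambda_{ij}^{1/\kappa}\ge\mathbb P(A)\exp\Big\{\frac1\kappa\sum_j\mathbb E(\log\lambda_{ij}\mid A)\Big\}.$$
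Since $\mathbb E(\log\lambda_{ij}\mid A)=\mathbb E(\lambda_{ij}\log\lambda_{ij})$, this says that
$$\sum_j\mathbb E(\lambda_{ij}\log\lambda_{ij})\le\kappa\log\frac1{\mathbb P(A)}.$$
Sum over $i$, multiply by $Q(\tau)$, and sum over the leaves:
$$\sum_jI_j\le\kappa\sum_\tau Q(\tau)\log\frac1{Q(\tau)}\le\kappa b\log2.$$
The last step is Shannon's bound for the prefix code formed by the leaves.

Finally, $\sum_j\mathbb P(j\in L)\le K$. Summing the first inequality in (S7) gives $\mathcal E\le\sum_j\mathcal E_j\le m$. Summing the second, and using Hölder's inequality together with $\sum_j\mathcal E_j\le m$, gives (7). ∎

### S1.3. Proof of Corollary 4.3

For BitCount Bonferroni, apply (6) with $f_j=(m/\alpha)1_{S\le\alpha/m}$. This gives $\mathbb EV\le\alpha$.

For BitCount e-BH, every rejected feature satisfies $1/R\le\alpha f_j(P_{\cdot j})/m$. Sum this over the rejected true nulls and apply (6).

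For BitCount BH, put $\delta=\alpha/\{mC(K)\}$. Let $\psi(s)=1/\max(1,\lceil s/\delta\rceil)$ for $s\le K\delta$, and $\psi(s)=0$ otherwise. The function $\psi$ is non-increasing, with integral $\delta C(K)=\alpha/m$. Hence $(m/\alpha)\psi(S)$ is a spare e-value. Every rejected feature has $S_j\le R\delta$, and so $1/R\le\psi(S_j)$. Now (6) gives $\mathrm{FDR}\le\alpha$. ∎

### S1.4. Proof of Theorem 4.4

**Part I: The lower bound.** Take $f_j=1_{S\le\gamma}/\gamma$. A conversation as in the theorem has $\mathcal E=1/\gamma$ and $K=1$. By (7),
$$1/\gamma\le c_\nu b\log2+O\{(1+b)^{1/\nu}\}.$$
Hence $\liminf\gamma b^*(\gamma)\ge1/(c_\nu\log2)$.

For the upper bound, write $d=\nu$ and $t=\gamma^{1/(d-1)}$. Number the null studies $1,\dots,d$, and let $\xi_{ij}=1_{P_{ij}\le t}$. We must find a feature whose $d$ indicators all equal one.

**Part II: A thinning schedule.** Fix $\epsilon>0$ and $\eta\in(0,1]$. For $\ell\ge0$ let $w_\ell=e^{\eta\lfloor\ell/d\rfloor}$. Starting from $v_0=h(\epsilon)$, define $u_\ell>0$ and $v_{\ell+1}$ by
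$$v_\ell=w_\ell\,h(u_\ell),\qquad v_{\ell+1}=e^\eta w_\ell\,h(u_\ell+\eta).$$
Define also
$$q_\ell=\frac{1-e^{-u_\ell}}{e^\eta-e^{-u_\ell}},\qquad a_\ell=e^\eta q_\ell,\qquad Q_\ell=\prod_{s<\ell}q_s,\qquad y_\ell=v_\ell e^{-\eta\ell}.$$
Then $0<q_\ell<a_\ell<1$ and $1-a_\ell=e^{-u_\ell}(1-q_\ell)$. The divergence between the Bernoulli laws with these parameters is therefore
$$\mathrm{kl}(a_\ell,q_\ell)=a_\ell\eta-(1-a_\ell)u_\ell=a_\ell\,h(u_\ell+\eta)-h(u_\ell).$$
Thus $w_\ell\,\mathrm{kl}(a_\ell,q_\ell)=q_\ell v_{\ell+1}-v_\ell$. Telescoping gives, for every $N$,
$$\sum_{\ell<N}Q_\ell w_\ell\,\mathrm{kl}(a_\ell,q_\ell)\le Q_Nv_N=y_N\prod_{\ell<N}a_\ell. \tag{S8}$$

Since $0\le h'\le1$ on $[0,\infty)$,
$$0\le y_{\ell+1}-y_\ell=w_\ell e^{-\eta\ell}\{h(u_\ell+\eta)-h(u_\ell)\}\le\eta\,e^{-\eta\ell(d-1)/d}.$$
So $y_\ell$ increases to a limit $y=y(\epsilon,\eta)$. At $\ell=d\lceil s/\eta\rceil$ we have $y-y_\ell=O(e^{-(d-1)s})$, uniformly in $\eta$.

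To identify the limit, follow $x=v_\ell/w_\ell$ at multiples of $d$. One cycle of $d$ steps maps $x$ to
$$x+\eta\{d\,h^{-1}(x)-x\}+O(\eta^2),$$
locally uniformly in $x>0$, where $h^{-1}$ is the inverse of $h$ on $(0,\infty)$. Up to the error term, this is Euler's scheme for (S1) with $k\equiv d$, in the variables $x=h(u)$ and $s=\log w$.

Let $s_\epsilon$ satisfy $u_*(e^{s_\epsilon})=\epsilon$. For fixed $s$, convergence of the scheme as $\eta\to0$ gives
$$y_{d\lceil s/\eta\rceil}\to h(u_*(e^{s+s_\epsilon}))\,e^{-(d-1)s}.$$
Let $s\to\infty$, using the uniform tail bound and (S2). Since $s_\epsilon\to0$ as $\epsilon\to0$,
$$\lim_{\epsilon\to0}\lim_{\eta\to0}y(\epsilon,\eta)=\lim_{\epsilon\to0}\frac{e^{(d-1)s_\epsilon}}{c_d}=\frac1{c_d}. \tag{S9}$$

**Part III: The information used on one feature.** Keep $\epsilon$ and $\eta$ fixed and let $t\to0$. Put $N=d\lfloor\log(1/t)/(2\eta)\rfloor$, so that $w:=w_N\asymp t^{-1/2}$. Put $\delta=\prod_{\ell<N}a_\ell=Q_Nw^d$.

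The feature starts alive. At step $\ell<N$, study $i=1+(\ell\bmod d)$ speaks. It keeps a live feature alive with probability $a_\ell$ if $\xi_i=1$, and with probability $q_\ell$ otherwise. In $d$ final steps, each study in turn keeps it alive exactly when $\xi_i=1$. The feature survives with probability $t^d\delta$, and every survivor has $S_j\le\gamma$.

Each earlier step by a study with $\xi_i=1$ multiplies the chance of being alive by $e^\eta$, relative to $\xi_i=0$. So just before step $\ell\le N$, with $i$ the speaker,
$$\mathbb P(\text{alive},\ \xi_i=1)\le t\,Q_\ell w_\ell(1+tw)^{d-1}.$$
Mutual information is at most the average divergence from any fixed reference law. Take Bernoulli$(q_\ell)$ as the reference. Given the past, the information between $\xi_i$ and message $\ell<N$ is then at most the probability above times $\mathrm{kl}(a_\ell,q_\ell)$. By (S8), these terms sum to at most $t\delta y\{1+o(1)\}$.

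In a final step, $\mathbb P(\xi_i=1\mid\text{alive})\ge t$, and a Bernoulli$(p)$ variable has entropy at most $p\log(e/p)$. The information is therefore at most $\mathbb P(\text{alive},\xi_i=1)\log(e/t)$. This probability is largest in the first of the final steps. So each final step contributes at most
$$t\delta\,w^{1-d}(1+tw)^{d-1}\log(e/t)=o(t\delta).$$
The total information per feature is at most $t\delta\{y+o(1)\}$.

**Part IV: From information to bits.** Run the scheme independently and in parallel on a batch of $J=\lceil\sqrt\gamma/(t^d\delta)\rceil$ features. The expected number of survivors is $\mu=Jt^d\delta\sim\sqrt\gamma$. The batch uses information at most $(\mu/\gamma)\{y+o(1)\}$, in $N+d=O(\log(1/\gamma))$ rounds.

We use the strong functional representation lemma [17, Theorem 1]. If $X$ and $Y$ have mutual information $I$ bits, there is a variable $W'$ independent of $X$ such that $Y$ is a function of $(X,W')$ and
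$$H(Y\mid W')\le I+\log_2(I+1)+4\ \text{bits}.$$

Apply this in each round, conditionally on each of the finitely many histories, with fresh shared randomness. Here $X$ is the speaker's vector of indicators and $Y$ is its vector of messages. The speaker sends $Y$ with a Huffman code for its law given $W'$ and the history, at an expected cost of at most one further bit. The joint law of indicators and messages is unchanged.

By Jensen's inequality, the overhead over all rounds is $O(\log^2(1/\gamma))$, which is $o(\mu/\gamma)$. So a batch takes at most $(\mu/\gamma)\{y+o(1)\}/\log2$ bits on average.

Repeat on new batches until one has a survivor, and report its first survivor. A batch succeeds with probability at least $1-e^{-\mu}\sim\mu$. By Wald's identity,
$$\mathbb E|T|\le\frac{y+o(1)}{\gamma\log2}.$$
Together with (S9), this gives $\limsup\gamma b^*(\gamma)\le1/(c_\nu\log2)$. ∎

### S1.5. Proof of Proposition 4.5

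(a) Study $r$ names the smallest of its first $2^b$ p-values. This minimum is at most $2^{-b}$ with probability $1-(1-2^{-b})^{2^b}\ge1-e^{-1}$. The p-values of the named feature in the last $n-r$ studies are independent uniforms, independent of the minimum. The claim follows from the monotonicity of $S$.

(b) Index the features by pairs $(k,l)\in\{1,\dots,\kappa\}^2$. Let the first $r-1$ studies be non-null with p-values zero. Give feature $(k,l)$ the p-values $U_k$ and $U'_l$ in the two null studies, where all $2\kappa$ variables are independent uniforms. Each null study consists of independent blocks of size $\kappa$, so Assumption 2 holds.

One null study names the index of the smallest $U_k$, and the other names that of the smallest $U'_l$. The resulting pair is reported. Each minimum is at most $1/\kappa$ with probability at least $1-e^{-1}$, and the two are independent. ∎

### S1.6. Proof of Theorem 4.6

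Write $s=M^{1-\zeta}$.

(a) Choose $\rho'\in(\zeta/\nu,\rho)$. Call a signal *good* if all its p-values are at most $M^{-\rho'}$. The number of good signals is $s\{1+o_P(1)\}$.

The number of features with $P_{1j}\le M^{-\rho'}$ has mean at most $s+M^{1-\rho'}=o(K)$. So all good signals are reported, with probability tending to one. The Fisher spare p-value of a good signal is at most
$$\mathbb P\{\chi^2_{2(\nu-1)}\ge2(\nu-1)\rho'\log M\}=M^{-(\nu-1)\rho'+o(1)}.$$
At every rank $k\ge s/2$, the BitCount BH threshold is at least
$$\frac{\alpha s}{2mC(K)}=M^{-(\nu-1)\zeta/\nu+o(1)},$$
which is eventually larger. Hence all good signals are rejected with probability tending to one, and the power tends to 1.

(b) Replace the first $r-1$ rows of the matrix by zeros, and regard their base hypotheses as non-null. By complete monotonicity, this can only add rejections. When $r=1$, nothing changes. In the new configuration the true PC nulls are still exactly the non-signals. The FDR is at most $\alpha$ given the set of signals, and hence also on average.

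Let $\ell_j$ be the likelihood ratio of signal to non-signal from the remaining $\nu$ rows. Write $\mathbb P_1$ and $\mathbb P_0$ for the two laws. For a signal, $\log\ell_j\sim N(\nu\rho\log M,\,2\nu\rho\log M)$. Fix $\epsilon\in(0,1/3)$. Since $\nu\rho<\zeta$,
$$\mathbb P_1(\ell_j>\epsilon M^\zeta)\to0,\qquad\mathbb P_0(\ell_j>\epsilon M^\zeta)\le\frac{\mathbb P_1(\ell_j>\epsilon M^\zeta)}{\epsilon M^\zeta}=o(M^{-\zeta}).$$
So the number $G$ of features with $\ell_j>\epsilon M^\zeta$ has mean $o(s)$. For large $M$, every other feature has posterior probability at most $2\epsilon$ of being a signal.

On the event $\{R\ge\epsilon s,\ G\le\epsilon^2s\}$, the posterior mean of $V/R$ is therefore at least $1-3\epsilon$. Hence
$$\mathbb P(R\ge\epsilon s)\le\frac\alpha{1-3\epsilon}+o(1).$$
The number of signals divided by $s$ tends to 1 in $L^1$. The power is thus at most $\epsilon+\alpha/(1-3\epsilon)+o(1)$. Letting $\epsilon\to0$ completes the proof. ∎
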